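# When Can Differentially Private Synthetic Tables Be Linked?

Claude

*Autonomous unpublished manuscript*

## Abstract

A modular way to release a relational database under differential privacy (DP) is to synthesize each table separately and learn the links afterwards. We show that this design can fail for every choice of table synthesizers. If the tables have $d$ binary features and the outputs have at most $e^{cd}$ rows, then on some one-to-one database even the best non-private linking has constant error on a two-way cross-table marginal. This holds for any number of real records. The proof rests on an alphabet-free hypercontractive inequality for approximate DP. We then locate the missing information. Showing the true links to both synthesizers does not help, whereas a mechanism that sees both tables and never sees the links succeeds with polynomially many records. For average squared error on high-dimensional $n$-row tables, the optimal rate of separate synthesis is $1/\log n$.

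## 1. Introduction

Much of the value of a relational database lies in statistics that span its tables, while most DP synthesizers handle a single table. Alim et al. (2024) bridge this gap in two stages. They run an arbitrary DP synthesizer on each table, and then privately fit a bi-adjacency matrix between the synthetic tables. Their utility theorem bounds the mean squared error on cross-table marginals by

$$
8\cdot\mathsf{mse}(\mathcal D_1^{\rm syn},\mathcal D_2^{\rm syn},B^*)+\tilde O\!\left(\frac{d_{\max}}{m\sqrt{\rho_{\rm rel}}}\right).\tag{1}
$$

Here $B^*$ is the best weighted linking without privacy, $m$ is the number of real links, $d_{\max}$ bounds the degrees, and $\rho_{\rm rel}$ is the privacy parameter of the second stage.

The second term vanishes as the database grows. The first is left unbounded and is attributed to the quality of the individual tables. It is zero when the tables are copied, so one might expect good synthesizers and enough data to make it small. This leads to the following question:

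> *Can two tables be privately synthesized, each on its own, so that an accurate linking between them exists?*

In high dimensions the answer is no. A linking can only pair rows that are already present. Suppose that most linked records carry the same attributes, but the second table recodes each column by an unknown shift. An accurate linking then needs a pair of synthetic rows that differ by roughly that shift. Copying the real rows produces such a pair. We prove that private synthesizers are unlikely to produce one unless their outputs are exponentially large (Theorems 3 and 4).

We also show how to avoid this obstruction. The table below gives the error of the best linking on worst-case one-to-one databases. Real and synthetic tables have $n$ rows and $d$ features, with $C\log n\le d\le n^{1/4}$. The privacy level, alphabet and order of the marginals are fixed.

| What the synthesizers see | Largest marginal error | Mean squared error | Theorems |
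|---|---|---|---|
| Each sees its own table, with or without the links | $\Theta(1)$ | $\Theta(1/\log n)$ | 3, 10 |
| One mechanism sees both tables, but no links | $n^{-\Omega(1)}$ | $n^{-\Omega(1)}$ | 7 |
| The first sees its own table, the second sees everything | $n^{-\Omega(1)}$ | $n^{-\Omega(1)}$ | 8 |

The main tool is a hypercontractive inequality for $(\epsilon,\delta)$-DP mechanisms (Theorem 5). It limits how often a private algorithm can agree on a rare output with any algorithm run on an overlapping dataset.

### Related Work

The closest work is Alim et al. (2024). Our results are consistent with their theorems and determine the worst-case size of the first term in (1). PrivLava and PrivPetal (Cai et al., 2023, 2025) and a federated extension (Pradhan et al., 2026) generate child records conditionally on synthetic parents. They fall outside our lower bound. Ghazi et al. (2023) give upper and lower bounds for multi-table release by a mechanism that sees the whole database. We know of no earlier lower bound on the cost of synthesizing the tables separately.

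Lower bounds for two-party and vertically partitioned DP (McGregor et al., 2010; Auddy et al., 2026) limit what can be *estimated* from private messages. Our linking stage is given the entire real database, and the error persists as $n\to\infty$.

Hypercontractivity is a standard obstruction to non-interactive agreement (Bogdanov and Mossel, 2011; Kamath and Anantharam, 2016). In particular, Bavarian et al. (2014) use it to bound the probability that two short lists intersect, as we do. The classical inequalities deteriorate as the alphabet grows. Alphabet-free versions are known for global functions (Keevash et al., 2024; Keller et al., 2023), and the output probabilities of a pure DP mechanism satisfy a condition of that type. We give a direct proof that allows $\delta>0$ and is explicit in $\epsilon$. Its treatment of $\delta$ follows the row-by-row truncation used for max-information by Rogers et al. (2016).

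The idea of forcing synthetic rows to be near codewords through two-way marginals is due to Ullman and Vadhan (2011), who used it for computational hardness. We apply it information-theoretically, using the codes of Dinur et al. (2022). Our upper bounds build on the small-database method of Blum et al. (2013), a minimax argument like that of Gentry and Wichs (2011), and the pinning technique (Montanari, 2008; Raghavendra and Tan, 2012).

## 2. Preliminaries and Problem Formulation

### 2.1 Relational Databases

A database $\mathcal B=(\mathcal D_1,\mathcal D_2,B)$ has two tables, each an ordered list of $n$ records from $\mathcal X=\{0,\dots,q-1\}^d$ with $q\ge2$. The bi-adjacency matrix $B\in\{0,1\}^{n\times n}$ has $m\ge 1$ ones, with at most $d_{\max}$ in each row and column. Let $\mathfrak B$ be the set of such matrices, and put $\Delta=nd_{\max}/m\ge1$. These parameters are public. We call the database *one-to-one* if $B$ is the identity.

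### 2.2 Differential Privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(D)\in A)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in A)+\delta$$
for all sets $A$ and all adjacent inputs $D,D'$. Adjacent inputs differ in one record and, if links are part of the input, in the links of that record. We write $\epsilon$-DP when $\delta=0$.

### 2.3 Problem Formulation

Fix $2\le k\le d$. A *cross-table workload* $w=(S_1,S_2)$ consists of a nonempty set of features from each table, with $|S_1|+|S_2|=k$. Its marginal $P_w(\mathcal B)$ is the distribution of these features on a uniformly random link.

**Definition 2.** A *linking* of two synthetic tables is a probability distribution $\pi$ on pairs consisting of one row from each. Write $P_w(\pi)$ for its marginal on $w$, and define
$$
\mathsf{err}(\pi)=\max_w \mathrm{TV}\big(P_w(\pi),P_w(\mathcal B)\big),\qquad
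\mathsf{mse}(\pi)=\operatorname*{avg}_w\|P_w(\pi)-P_w(\mathcal B)\|_2^2 ,
$$
where $w$ ranges over cross-table workloads. Let $\mathsf{err}^*$ and $\mathsf{mse}^*$ be their minima over all linkings.

Any weighted bi-adjacency matrix becomes a linking after normalization. Lower bounds on $\mathsf{err}^*$ and $\mathsf{mse}^*$ therefore apply to every linking algorithm, whatever its privacy budget, running time, number of links or degrees. The quantity $\mathsf{mse}$ is the one in (1). The largest error on a single query, which is the objective of Alim et al., lies between $2q^{-k}\mathsf{err}$ and $\mathsf{err}$.

By *separate synthesis of size $N$* we mean that $\mathcal D_i^{\rm syn}=\mathcal M_i(\mathcal D_i)$ for $i=1,2$. The two mechanisms use independent coins, and each outputs between $1$ and $N$ records.

## 3. Main Results

Our main theorem requires privacy of only one of the two synthesizers.

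**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $\delta\le1/(8n)$ and $\log(2N)\le cd/(1+\epsilon)$. For every separate synthesis of size $N$ in which $\mathcal M_1$ is $(\epsilon,\delta)$-DP,
$$
\max_{\mathcal B}\ \mathbb E[\mathsf{err}^*]\ge c
\qquad\text{and}\qquad
\max_{\mathcal B}\ \mathbb E[\mathsf{mse}^*]\ge\frac{c\,q^{-k}}{(1+\epsilon)\log (2N)} ,
$$
where the maxima are over one-to-one databases.

*Proof.* See Appendix B.1. ∎

Both privacy and the size restriction are needed. Without privacy, copying the tables gives zero error with $N=n$. With $N=q^d$, outputting the whole domain gives zero error. For fixed $\epsilon$ and $q$, the size required for small $\mathsf{err}^*$ is therefore $e^{\Theta(d)}$.

The bound survives several kinds of help.

- **True links.** The hard databases have $B=I$, so revealing $B$ changes nothing.
- **Shared randomness.** The hard distribution does not depend on the mechanisms. We may condition on a shared seed, provided $\mathcal M_1$ is private for each seed.
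- **Advice.** Suppose $\mathcal M_2$ receives $a$ arbitrary bits about $\mathcal D_1$ and $\mathcal D_1^{\rm syn}$. Taking the union of its outputs over all advice strings only replaces $N$ by $2^aN$.

With a large but constant alphabet, the error is nearly the largest possible.

**Theorem 4.** Let $\eta\in(0,1)$ and $\log_2q\ge80(\epsilon+3)/\eta^2$. For every separate synthesis of size $N$ in which $\mathcal M_1$ is $(\epsilon,\delta)$-DP, some one-to-one database has
$$\mathbb E[\mathsf{err}^*]\ge1-\eta-2n\delta-N^22^{-d}.$$

*Proof.* See Appendix B.2. ∎

Section 4 develops the tool behind both theorems. Section 5 constructs linkable tables, and Section 6 shows that the logarithmic rate in Theorem 3 is attained.

## 4. Hypercontractivity from Privacy

Let $\mu$ be a distribution on a finite set and let $\rho\in[0,1)$. We call $X=(X_i)_{i\le n}$ and $Y=(Y_i)_{i\le n}$ *$\rho$-correlated samples* from $\mu$ if they are generated as follows, independently for each $i$. Draw $X_i\sim\mu$. With probability $\rho$ set $Y_i=X_i$, and otherwise draw $Y_i\sim\mu$ afresh.

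**Theorem 5.** Let $X,Y$ be $\rho$-correlated samples. Let $\mathcal M$ be $(\epsilon,\delta)$-DP with finite range, and let $\mathcal M'$ be any randomized map with independent coins. Put
$$\tau=\frac{1-\rho}{5(\epsilon+3)}.$$
There is an event $\mathcal G$ of probability at least $1-2n\delta$ such that, for all sets $A,A'$,
$$
\mathbb P\big(\mathcal G,\ \mathcal M(X)\in A,\ \mathcal M'(Y)\in A'\big)
\le \mathbb P\big(\mathcal M(X)\in A\big)^{\frac{1+\tau}2}\,\mathbb P\big(\mathcal M'(Y)\in A'\big)^{\frac12}.
$$

*Proof.* See Appendix B.3. ∎

With $\tau=0$ this is the Cauchy–Schwarz inequality. The gain $\tau$ depends on neither $n$ nor the alphabet. No such gain is possible without privacy. If $\mu$ is uniform on $Q$ points and both maps output their first record, they agree on a given value with probability at least $\rho/Q$.

We apply the inequality to a hidden shift. Below, adding a group element to a list means adding it to every entry.

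**Lemma 6.** Let $G$ be a finite abelian group and let $X,Y$ be $\rho$-correlated uniform samples from $G^\ell$. Let $Z\in G^\ell$ be uniform and independent of them. Suppose $\mathcal M_1,\mathcal M_2$ use independent coins and output lists of at most $N$ elements of $G^\ell$, and that $\mathcal M_1$ is $(\epsilon,\delta)$-DP. Consider the event that, for some $u\in\mathcal M_1(X)$ and $v\in\mathcal M_2(Y+Z)$, the difference $v-u$ agrees with $Z$ in at least $s$ coordinates. Its probability is at most
$$2n\delta+2^\ell N^2|G|^{-\tau s/2}.$$

*Proof.* See Appendix B.4. ∎

In the real data, about a $\rho$ fraction of the linked pairs differ by exactly $Z$. When $G$ is large, the lemma says that the synthetic lists are unlikely to contain even one such pair. For Theorem 4, two-way marginals detect this discrepancy directly. For Theorem 3, a locally testable code makes it visible to two-way marginals of binary features.

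## 5. Synthesizing Linkable Tables

We now let one mechanism read both tables, while keeping the links hidden from it. Its output must then serve every $B\in\mathfrak B$. Independent subsamples of the two tables retain a few links from any given $B$. We show that, after replication, one pair of subsamples serves all $B$ simultaneously. Such pairs are few enough for the exponential mechanism to search privately.

---

**Algorithm 1: Joint synthesis without access to the links.**

**Input:** tables $\mathcal D_1,\mathcal D_2$; privacy level $\epsilon\le1$; accuracy parameter $\alpha\le1/4$.

1. Set $p=\alpha\epsilon/(d\Delta)$ and $R=\lfloor(1-\alpha)/p\rfloor$.
2. A *candidate table* is formed by taking at most $(1+\alpha)pn$ records of $\mathcal X$, repeating each $R$ times, and padding to $n$ rows with a fixed record.
3. Let $\Omega$ be the set of $W\in[0,1]^{n\times n}$ with total sum $m$ and with row and column sums at most $d_{\max}/p$.
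4. The *loss* of a pair of candidates is the larger of two quantities:
   - the largest TV error on a single-table $k$-way marginal;
   - $\max_{B\in\mathfrak B}\min_{W\in\Omega}\mathsf{err}(W/m)$, measured against $(\mathcal D_1,\mathcal D_2,B)$.

**Output:** a pair of candidates selected by the exponential mechanism for this loss.

---

**Theorem 7.** Algorithm 1 is $\epsilon$-DP. There is a constant $C=C(k,q)$ such that its expected loss is at most $C\alpha$ whenever
$$n\ge \frac{C\,\Delta^3d^3\log(2d)}{\epsilon^2\alpha^6}.$$

*Proof.* See Appendix B.5. ∎

Every $W\in\Omega$ is feasible for the relaxed program of Alim et al. with $m$ synthetic links. Also, $\mathsf{mse}\le2\,\mathsf{err}$. Their second stage can therefore be run on these tables, and the first term of (1) then has expectation $O(\alpha)$.

Algorithm 1 lets degrees grow by the factor $1/p$. If the second table may be generated after the first, one-to-one structure can be kept exactly.

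**Theorem 8.** Let $\epsilon,\alpha\in(0,1]$ and $n\ge Cd^2\log(2d)/(\epsilon\alpha^5)$, where $C=C(k,q)$. There is an $\epsilon$-DP mechanism that reads only $\mathcal D_1$ and outputs an $n$-row table $\mathcal D_1^{\rm syn}$ with
$$
\mathbb E\Big[\max_{\mathcal D_2}\ \min_{\mathcal D_2^{\rm syn}}\ \max_w\ \mathrm{TV}\big(P_w(\mathcal D_1,\mathcal D_2,I),\,P_w(\mathcal D_1^{\rm syn},\mathcal D_2^{\rm syn},I)\big)\Big]\le C\alpha .
$$
Here $w$ ranges over all single-table and cross-table $k$-way workloads.

*Proof.* See Appendix B.6. ∎

A second stage can measure the marginals privately and select the completion closest to the measurements. This adds at most twice the measurement error. Thus one table can be synthesized in isolation, although both cannot.

## 6. Utility Guarantees for Separate Synthesis

Theorem 3 leaves room for a slow decay of the average error. Any synthesizer that preserves marginals of moderately high order achieves such a decay, and the real graph itself can serve as the linking.

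**Lemma 9.** Let $r\ge k$. Suppose each $\mathcal D_i^{\rm syn}$ has $n$ rows and matches every marginal of $\mathcal D_i$ on at most $r$ features within TV distance $\gamma$. For every $B\in\mathfrak B$, the synthetic rows can be reordered so that
$$\sqrt{\mathsf{mse}(B/m)}\le2\sqrt{\Delta/\lfloor r/k\rfloor}+2\sqrt{\Delta/n}+12\Delta\gamma .$$

*Proof.* See Appendix B.7. ∎

**Theorem 10.** Fix $k$, $q$, $\Delta$ and $\epsilon>0$, and let $d\le n^{1/4}$. There is an $\epsilon$-DP table synthesizer with $n$ output rows which, applied separately to the two tables, gives $\mathbb E[\mathsf{mse}^*]=O(1/\log n)$ on every database. The bound is attained by a linking whose graph is isomorphic to the real one.

*Proof.* See Appendix B.8. ∎

Together, Theorems 3 and 10 settle the first term of (1) for one-to-one databases with $C\log n\le d\le n^{1/4}$. With the best separate synthesizers of size $n$, its worst-case expectation is $\Theta(1/\log n)$. The second term is only $\tilde O(1/n)$.

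## 7. Conclusion, Future Work, and Impact Statement

Whether two private synthetic tables can be linked depends on how the pair was produced. No choice of separate synthesizers guarantees it at subexponential size. Joint access to the tables does, even when the links are withheld.

Two questions remain open. We do not know whether a mechanism that never sees the links can avoid the degree growth in Theorem 7. We also do not know whether separately released *distributions*, with unrestricted support, can always be coupled accurately.

These are asymptotic, worst-case results. The constants in the lower bounds are poor, and our mechanisms are not computationally efficient. The results do not predict failure on low-dimensional benchmarks. They do show that single-table fidelity cannot certify cross-table fidelity, which should be evaluated directly before a release is used.

## Appendix A. Background

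We use two published results.

**Lemma 11** (McSherry and Talwar, 2007). Let $\mathcal T$ be a finite set of candidates, with a loss that changes by at most $\sigma$ between adjacent inputs. Sampling with probability proportional to $\exp(-\epsilon\cdot\text{loss}/(2\sigma))$ is $\epsilon$-DP. The expected loss exceeds the minimum by at most $2\sigma(\ln|\mathcal T|+1)/\epsilon$.

Write $\operatorname{dist}$ for relative Hamming distance.

**Lemma 12** (Dinur et al., 2022). There are constants $\kappa\in(0,1]$, $t$ and $C_0$ with the following property. For every integer $b\ge1$ there are a linear code $\mathcal C\subseteq\mathbb F_2^h$ of dimension at least $b$ and sets $I_1,\dots,I_g\subseteq[h]$ of size $t$, with $h,g\in[b,C_0b]$, such that:

1. distinct codewords are at relative distance at least $\kappa$;
2. for every $v\in\mathbb F_2^h$, the fraction of $j$ with $v_{I_j}\notin\mathcal C|_{I_j}$ is at least $\kappa\operatorname{dist}(v,\mathcal C)$.

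This is their Theorem 1.1 with the parameters of its construction. The tester picks uniformly among $\Theta(h)$ local views. The block lengths grow geometrically, so some member of the family suits each $b$. Repeating the list of tests ensures $g\ge b$. Good locally testable codes were obtained independently by Panteleev and Kalachev (2022). Only Theorem 3 uses this lemma.

## Appendix B. Omitted Proofs

Appendices B.1 and B.2 use Lemma 6, which is proved independently in B.3 and B.4.

### B.1 Proof of Theorem 3

Take $\kappa,t$ from Lemma 12 and set
$$\lambda=\kappa^2/2,\qquad \rho=1-\frac{\lambda}{4(1+t)},\qquad b=\Big\lceil\frac2\tau\log_2(8N^2)\Big\rceil,$$
with $\tau$ as in Theorem 5. Then $b=O((1+\epsilon)\log(2N))$. Let $\mathcal C$ be the code for this $b$, and put $H=h+2^tg=O(b)$. If $c$ is small enough, then $H\le d$. When $q>2$, we read every synthetic symbol other than $1$ as $0$.

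**The database.** Draw $\rho$-correlated uniform samples $X,Y$ from $\mathcal C$ and an independent uniform $Z\in\mathcal C$. For row $i$ of the first table, form a block consisting of $X_i$ and the indicators
$$\mathbb I\big((X_i)_{I_j}=a\big),\qquad j\in[g],\quad a\in\mathcal C|_{I_j}.$$
For row $i$ of the second table, the block is $Y_i+Z$. Pad the blocks with zeros to length $H$. Each row consists of $J=\lfloor d/H\rfloor$ copies of its block, followed by zeros. Let $B=I$.

**A test function.** Fix one block position in each table. For arbitrary rows, write $(u,(\beta_{j,a}))$ for the contents of the first block and $y$ for the first $h$ bits of the second. Put $v=y+Z$ and
$$
F=\operatorname{dist}(u,v)+\frac1g\sum_{j=1}^g\Big[1+\sum_{a\in\mathcal C|_{I_j}}\beta_{j,a}\big(|a-v_{I_j}|-1\big)\Big],
$$
where $|\cdot|$ is Hamming weight. We need three properties of $F$.

*(i) It is small on real links.* On the $i$-th real link, $u=X_i$ and $v=Y_i$. The $j$-th bracket equals $|(X_i-Y_i)_{I_j}|$, so $F\le(1+t)\,\mathbb I(X_i\ne Y_i)$. The average of $F$ over real links therefore has expectation at most $\lambda/4$.

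*(ii) A small value reveals the shift.* In each bracket, only the term with $a=v_{I_j}$ can be negative, and it is at least $-1$. Each bracket is thus nonnegative, and it is at least $1$ when $v_{I_j}\notin\mathcal C|_{I_j}$. By Lemma 12,
$$F\ge\kappa\big(\operatorname{dist}(u,v)+\operatorname{dist}(v,\mathcal C)\big)\ge0 .$$
If $F<\lambda$, then $u$ and $v$ are both at distance less than $\kappa/2$ from one codeword $x$. In that case $y$ is at distance less than $\kappa/2$ from $x+Z$. Writing $\mathrm{Dec}$ for a fixed nearest-codeword map, we obtain $\mathrm{Dec}(y)-\mathrm{Dec}(u)=Z$.

*(iii) It is determined by two-way marginals.* We can write $F=1+\sum_ec_ef_e$, where $e$ ranges over distinct cross-table pairs of features. Each $f_e$ depends only on the pair $e$ and takes values in an interval of length one. The terms are:

- $\mathbb I(u_i\ne v_i)$ for $i\in[h]$, with weight $1/h$;
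- $\beta_{j,a}\big(\mathbb I(v_i\ne a_i)-1/t\big)$ for $i\in I_j$, with weight $1/g$.

With $C_1=1+t2^t$, we have $\sum_ec_e\le C_1$ and $\sum_ec_e^2\le C_1/b$.

**The largest error.** Compose each synthesizer with the row-wise encoding above, and with $\mathrm{Dec}$ applied to the first $h$ bits of the chosen block of each output row. The first composition is still $(\epsilon,\delta)$-DP. Apply Lemma 6 with $G=\mathcal C$ and $\ell=s=1$. Some pair of decoded rows differs by $Z$ with probability at most
$$2n\delta+2N^22^{-\tau b/2}\le1/2 .$$
By (ii), with probability at least $1/2$ every pair of synthetic rows has $F\ge\lambda$.

Let $\pi$ be any linking, chosen with knowledge of all the randomness, and let $\mathrm{TV}_e$ be its error on the pair $e$. Combining (i), (ii) and (iii),
$$
\mathbb E\sum_ec_e\mathrm{TV}_e\ \ge\ \mathbb E\big[\mathbb E_\pi F-\mathbb E_{\mathcal B}F\big]\ \ge\ \frac\lambda2-\frac\lambda4=\frac\lambda4 .\tag{2}
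$$
Every cross-table pair lies in a $k$-way cross-table workload, so $\mathrm{TV}_e\le\mathsf{err}(\pi)$. Choosing $\pi$ optimally gives $\mathbb E[\mathsf{err}^*]\ge\lambda/(4C_1)$.

**The mean squared error.** Cauchy–Schwarz and (2) give $\mathbb E\sum_e\mathrm{TV}_e^2\ge\lambda^2b/(16C_1)$. This holds for each of the $J^2$ choices of block positions, and different choices involve disjoint sets of pairs. Since $J\ge d/(2H)$, the average over all $d^2$ cross-table pairs satisfies
$$\mathbb E\operatorname*{avg}_e\mathrm{TV}_e^2\ge\frac{\lambda^2b}{64C_1H^2}=\Omega(1/b).$$
If $w$ contains $e$, then $\|P_w(\pi)-P_w(\mathcal B)\|_2^2\ge4q^{-k}\mathrm{TV}_e^2$. By symmetry, a uniform cross-table pair inside a uniform workload is uniform among all $d^2$ pairs. Hence $\mathbb E[\mathsf{mse}^*]=\Omega(q^{-k}/b)$.

Both bounds hold on average over the random database, so each holds for some fixed database. ∎

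### B.2 Proof of Theorem 4

Apply Lemma 6 with $G=\mathbb Z_q$, $\ell=d$, $\rho=1-\eta/2$ and $s=\lceil\eta d/2\rceil$. The database is $(X,Y+Z,I)$. Let $F(u,v)$ be the fraction of coordinates $j$ with $v_j-u_j=Z_j$. It is an average of indicators of cross-table two-way events, so $\mathsf{err}(\pi)\ge\mathbb E_{\mathcal B}F-\mathbb E_\pi F$.

The expectation of $\mathbb E_{\mathcal B}F$ is at least $1-\eta/2$. The assumption on $q$ gives $q^{-\tau s/2}\le2^{-2d}$. So, except with probability $2n\delta+N^22^{-d}$, all synthetic pairs have $F\le\eta/2$. Since $F\le1$ always, the claim follows by averaging. ∎

### B.3 Proof of Theorem 5

Put $K=e^{\epsilon+3}$ and $\theta=(1+\tau)/2$. We first treat a single record.

**Lemma 13.** Let $r,s$ be nonnegative functions with $r\le K$, $\mathbb E_\mu r\le1$ and $\mathbb E_\mu s\le1$. Then $\mathbb E[r(X_1)^\theta s(Y_1)^{1/2}]\le1$.

*Proof.* We have $\mathbb E[r(X_1)^\theta\mid Y_1]=\rho\, r(Y_1)^\theta+(1-\rho)\,\mathbb Er^\theta$. By Cauchy–Schwarz and $\mathbb Er^\theta\le1$, the square of the quantity in the lemma is at most
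$$\rho^2\,\mathbb Er^{2\theta}+(1-\rho^2)(\mathbb Er^\theta)^2\le\mathbb E\,\psi(r),\qquad\text{where }\psi(x)=\rho^2x^{1+\tau}+(1-\rho^2)x^\theta .$$
Let $L(x)=1+\psi'(1)(x-1)$ be the tangent at $1$. Since $\psi'(1)>0$, we have $\mathbb EL(r)\le1$. It therefore suffices to show that $\psi\le L$ on $[0,K]$.

Differentiating twice,
$$\psi''(x)=\tfrac{1+\tau}4\,x^{\theta-2}\big[4\rho^2\tau x^\theta-(1-\rho^2)(1-\tau)\big].$$
The bracket is nondecreasing in $x$. It is negative at $x=1$ because $\tau\le(1-\rho)/15$. So, for some $x_0\in[1,K]$, the function $\psi$ is concave on $[0,x_0]$ and convex on $[x_0,K]$.

Concavity gives $\psi\le L$ on $[0,x_0]$. By convexity, it remains to check $x=K$. We have $K^\tau=e^{(1-\rho)/5}\le1+(1-\rho)/4$ and $K^{\theta-1}\le e^{0.1-1.5}<1/4$. Thus
$$\frac{\psi(K)}K\le\rho^2+\frac{1-\rho}4+\frac{1-\rho^2}4\le\rho^2+\frac{1-\rho^2}2\le\frac{L(K)}K .\qquad∎$$

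**Truncation.** Let $p_i(o)=\mathbb P(\mathcal M(X)=o\mid X_1,\dots,X_i)$, and define
$$E_i=\{o:p_i(o)>Kp_{i-1}(o)\}.$$
This set depends only on $X_1,\dots,X_i$. Fix those records, and average the DP inequality over the later records and over a fresh $i$-th record. This gives
$$p_i(E_i)\le e^\epsilon p_{i-1}(E_i)+\delta\le e^{-3}p_i(E_i)+\delta,$$
so $p_i(E_i)\le2\delta$. The event $\mathcal G=\{\mathcal M(X)\notin E_1\cup\dots\cup E_n\}$ therefore has probability at least $1-2n\delta$.

**A supermartingale.** Fix $A,A'$ and define
$$f_i=p_i\big(A\setminus(E_1\cup\dots\cup E_i)\big),\qquad g_i=\mathbb P(\mathcal M'(Y)\in A'\mid Y_1,\dots,Y_i).$$
Condition on the pairs $(X_j,Y_j)$ with $j<i$. Then $f_i$ is a function of $X_i$ with mean at most $f_{i-1}$, and $f_i\le Kf_{i-1}$ by the definition of $E_i$. Likewise, $g_i$ is a function of $Y_i$ with mean $g_{i-1}$.

Lemma 13, applied to $f_i/f_{i-1}$ and $g_i/g_{i-1}$, shows that $f_i^\theta g_i^{1/2}$ is a supermartingale. (If a denominator is zero, the next value of the product is zero almost surely.) Since $f_n,g_n\in[0,1]$ and the coins are independent,
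$$\mathbb P\big(\mathcal G,\ \mathcal M(X)\in A,\ \mathcal M'(Y)\in A'\big)=\mathbb E[f_ng_n]\le\mathbb E[f_n^\theta g_n^{1/2}]\le f_0^\theta g_0^{1/2}.\qquad∎$$

### B.4 Proof of Lemma 6

Let $U,V\in G^\ell$ be uniform and independent of each other and of everything else. Then $(X+U,\,Y+V,\,V-U)$ has the same law as $(X,\,Y+Z,\,Z)$. Define
$$\mathcal M(X)=\mathcal M_1(X+U)-U,\qquad\mathcal M'(Y)=\mathcal M_2(Y+V)-V .$$
These maps use independent coins, and $\mathcal M$ is $(\epsilon,\delta)$-DP. The event in the lemma has the same probability as the event that some element of $\mathcal M(X)$ agrees with some element of $\mathcal M'(Y)$ in at least $s$ coordinates.

Fix $S\subseteq[\ell]$ of size $s$ and $a\in G^S$. Let $A$ be the set of lists containing an element that equals $a$ on $S$. Since $U$ is independent of $X+U$, we have $\mathbb P(\mathcal M(X)\in A)\le N|G|^{-s}$. The same bound holds for $\mathcal M'(Y)$.

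By Theorem 5, the probability that $\mathcal G$ occurs and both lists lie in $A$ is at most $(N|G|^{-s})^{1+\tau/2}$. The event $\mathcal G$ does not depend on $(S,a)$. Sum over the at most $2^\ell|G|^s$ choices of $(S,a)$, and add $\mathbb P(\mathcal G^c)\le2n\delta$. ∎

### B.5 Proof of Theorem 7

In this proof and the next, implicit constants depend only on $k$ and $q$.

**Test functions.** Let $\mathcal E$ be the set of indicator functions on $\mathcal X\times\mathcal X$ that depend on at most $k$ features, and let $\mathcal F$ be its convex hull. For distributions $P,P'$ on $\mathcal X\times\mathcal X$, the largest TV distance between their $k$-way marginals equals $\max_{F\in\mathcal F}(\mathbb E_PF-\mathbb E_{P'}F)$.

We have $\ln|\mathcal E|=O(\log(2d))$. By Hoeffding's inequality and a union bound over the $q^{2d}$ points, each $F\in\mathcal F$ is uniformly within $\alpha$ of an average of $O(d/\alpha^2)$ members of $\mathcal E$. So $\mathcal F$ has a uniform $\alpha$-net $\mathcal N\subseteq\mathcal F$ with
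$$\ln|\mathcal N|=O\big(d\log(2d)/\alpha^2\big).\tag{3}$$

**Privacy and selection.** For every $B\in\mathfrak B$, changing one record moves each cross-table marginal by at most $d_{\max}/m=\Delta/n$ in TV distance. It moves each single-table marginal by at most $1/n$. The loss thus has sensitivity at most $\Delta/n$, and it does not depend on the true links.

The number of candidate pairs is $e^{O(pnd)}$. By Lemma 11, the algorithm is $\epsilon$-DP and its expected excess loss is $O(\Delta pd/\epsilon)=O(\alpha)$. It remains to exhibit a candidate pair with loss at most $7\alpha$.

**Subsampling.** For $F\in\mathcal F$, let $\mathrm{val}(F)$ be the maximum over $B\in\mathfrak B$ of the average of $F$ over the links of $(\mathcal D_1,\mathcal D_2,B)$. Let $B_F$ attain it. Keep each row of each table independently with probability $p$. Let $\xi_e$ indicate that both ends of a link $e$ are kept.

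By Kőnig's edge-colouring theorem, $B_F$ splits into $d_{\max}$ matchings. Within each matching the $\xi_e$ are independent. For weights $a_e\in[0,1]$ and $|z|\le1/d_{\max}$, Hölder's inequality and the bound $e^x-1-x\le x^2$ on $[-1,1]$ give
$$\mathbb E\exp\Big(z\sum_{e\in B_F}a_e(\xi_e-p^2)\Big)\le\exp(z^2d_{\max}p^2m).$$
Take $z=\pm\alpha/(2d_{\max})$. Then $\sum_ea_e\xi_e$ deviates from its mean by more than $\alpha p^2m$ with probability at most $2\exp(-\alpha^2p^2n/(4\Delta))$. Similarly, the number of kept rows in a fixed subset of one table deviates from its mean by more than $\alpha pn$ with probability at most $2\exp(-\alpha^2pn/4)$.

The hypothesis on $n$ gives $\alpha^2p^2n/\Delta\ge Cd\log(2d)/\alpha^2$. By (3) and a union bound, some outcome has both of the following properties.

1. For each $F\in\mathcal N$, at most $(1+\alpha)p^2m$ links of $B_F$ survive, and the sum of $F$ over them is at least $(\mathrm{val}(F)-\alpha)p^2m$.
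2. For each event on at most $k$ features of one table, including the sure event, the number of kept rows in it is within $\alpha pn$ of its mean.

Repeat each kept row $R$ times and pad. By property 2, this yields a candidate pair. Since $p\le\alpha$, we have $1-2\alpha\le pR\le1-\alpha$. A single-table event of real frequency $x$ has synthetic frequency at least $\max\{0,pR(x-\alpha)\}\ge x-3\alpha$. The single-table errors are thus at most $3\alpha$.

**Linking.** For $F\in\mathcal N$, replace each surviving link of $B_F$ by all $R^2$ links between the copies of its ends. This gives a zero-one matrix with at most $(pR)^2(1+\alpha)m\le m$ ones. Raise its zero entries to a common value, at most $m/n^2$, so that the total is $m$.

The resulting matrix has row and column sums at most $(R+1)d_{\max}\le d_{\max}/p$, so it lies in $\Omega$. By property 1, its average of $F$ is at least $\mathrm{val}(F)-5\alpha$. Passing from $\mathcal N$ to $\mathcal F$ loses a further $2\alpha$. For every $B\in\mathfrak B$, the minimax theorem now gives
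$$
\min_{W\in\Omega}\max_{F\in\mathcal F}\big(\mathbb E_{\mathcal B}F-\mathbb E_{W/m}F\big)
\le\max_{F\in\mathcal F}\Big(\mathrm{val}(F)-\max_{W\in\Omega}\mathbb E_{W/m}F\Big)\le7\alpha .\qquad∎
$$

### B.6 Proof of Theorem 8

For $F\in\mathcal F$, put $\phi_F(x)=\max_yF(x,y)\in[0,1]$. Give a table $T$ the loss
$$\Lambda(T)=\max_{F\in\mathcal N}\big(\mathbb E_{\mathcal D_1}\phi_F-\mathbb E_T\phi_F\big),$$
which has sensitivity $1/n$. The candidates consist of $s$ records, each repeated $\lfloor n/s\rfloor$ times and padded to $n$ rows with a fixed record.

By (3) and Hoeffding's inequality, some sample of $s=O(d\log(2d)/\alpha^4)$ real rows yields loss at most $\alpha+s/n$. By Lemma 11, the exponential mechanism returns $T=\mathcal D_1^{\rm syn}$ with $\mathbb E\Lambda(T)=O(\alpha+sd/(\epsilon n))=O(\alpha)$.

Fix any $\mathcal D_2$. A *randomized completion* assigns to each row of $T$ a distribution over partners in $\mathcal X$. For a given $F\in\mathcal F$, the best completion has average
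$$\mathbb E_T\phi_F\ \ge\ \mathbb E_{\mathcal D_1}\phi_F-\Lambda(T)-2\alpha\ \ge\ \mathbb E_{\mathcal B}F-\Lambda(T)-2\alpha .$$
By the minimax theorem, a single randomized completion attains the last bound for all $F\in\mathcal F$. All its $k$-way errors are therefore at most $\Lambda(T)+2\alpha$.

Draw the $n$ partners independently. By Hoeffding's inequality and a union bound over $\mathcal E$, some draw adds at most $\alpha$ to the error. Take that draw as $\mathcal D_2^{\rm syn}$. ∎

### B.7 Proof of Lemma 9

Put $L=\lfloor r/k\rfloor$. Keep $B$ and an arbitrary second table fixed. We show that replacing $\mathcal D_1$ by a suitable reordering of $\mathcal D_1^{\rm syn}$ changes the marginals by at most
$$\sqrt{\Delta/L}+\sqrt{\Delta/n}+6\Delta\gamma\tag{4}$$
in root mean square over workloads. Applying this to each table in turn proves the lemma.

**The reordering.** Draw independent uniform $k$-subsets $A_1,\dots,A_L$ of $[d]$ and a uniform $j\in\{0,\dots,L-1\}$. Put $S=A_1\cup\dots\cup A_j$, so that $|S|\le r-k$.

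By overwriting the $S$-features of at most $\gamma n$ rows, turn $\mathcal D_1^{\rm syn}$ into a table $\mathcal D'$ with the same histogram on $S$ as $\mathcal D_1$. Match the rows of $\mathcal D_1$ and $\mathcal D'$ uniformly at random within each cell of this histogram, independently across cells. Write $x_i$ for the $i$-th real row and $x_i'$ for its match.

Fix a workload $(S_1,S_2)$. Let $e(x)$ be the one-hot vector of $x_{S_1}$. Let $\omega_i$ be $n/m$ times the histogram of the $S_2$-values of the neighbours of row $i$. With $i$ uniform in $[n]$, the original marginal is $\mathbb E_i[e(x_i)\otimes\omega_i]$. We have $\|\omega_i\|_1\le\Delta$ and $\mathbb E_i\|\omega_i\|_1=1$, so $\mathbb E_i\|\omega_i\|_2^2\le\Delta$. Define
$$\omega^S(x)=\mathbb E_i[\omega_i\mid (x_i)_S=x_S],\qquad V(S)=\mathbb E_i\|\omega^S(x_i)\|_2^2\in[0,\Delta].$$
The function $V$ is monotone under inclusion. We pass to the synthetic marginal in four steps.

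*Step 1: replace $\omega_i$ by $\omega^S(x_i)$.* The change is $\mathbb E_i[e(x_i)\otimes(\omega^{S\cup S_1}-\omega^S)(x_i)]$. By Jensen's inequality and orthogonality, its squared norm is at most $V(S\cup S_1)-V(S)$. Given $S_2$ and $|S_1|$, we may realize $S_1$ as a uniform subset of $A_{j+1}$ of that size. Monotonicity and telescoping over $j$ then bound the mean square of the change by $\Delta/L$.

*Step 2: average $e(x)\otimes\omega^S(x)$ over $\mathcal D'$ instead of $\mathcal D_1$.* This vector has norm at most $\Delta$ and depends on at most $r$ features. On those features, the two tables are within TV distance $2\gamma$. The change has norm at most $4\Delta\gamma$.

*Step 3: pass to $\mathbb E_i[e(x_i')\otimes\omega_i]$.* The vector obtained in Step 2 is the expectation of this one over the random matching. Put $\zeta_i=e(x_i')-\mathbb Ee(x_i')$. These vectors are independent across cells. Within a cell they are exchangeable and sum to zero. Hence $\mathbb E\langle\zeta_i,\zeta_{i'}\rangle\le0$ for $i\ne i'$. Since $\langle\omega_i,\omega_{i'}\rangle\ge0$ and $\mathbb E\|\zeta_i\|_2^2\le1$,
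$$\mathbb E\Big\|\frac1n\sum_i\zeta_i\otimes\omega_i\Big\|_2^2\le\frac1{n^2}\sum_i\|\omega_i\|_2^2\le\frac\Delta n .$$

*Step 4: undo the overwriting.* This affects at most a $\Delta\gamma$ fraction of the links, so the change has norm at most $2\Delta\gamma$.

Minkowski's inequality gives (4) in root mean square over the workload and the random reordering together. Some fixed reordering therefore satisfies (4). ∎

### B.8 Proof of Theorem 10

Let $r=\lfloor\frac14\log_qn\rfloor$ and $s=\lfloor\sqrt n\rfloor$. We may assume that $n$ is large enough that $r\ge k$. Use the candidates of Appendix B.6 with this $s$. The loss is the largest TV error on a marginal of at most $r$ features, and it has sensitivity $1/n$.

Sample $s$ real rows independently. The expected error on any one such marginal is at most $\frac12\sqrt{q^r/s}=O(n^{-1/8})$. McDiarmid's inequality and a union bound over the at most $(d+1)^r$ marginals add $O(\sqrt{r\log(2d)/s})$. Padding adds at most $s/n$. So some candidate has loss $O(n^{-1/8})$.

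The exponential mechanism adds $O(sd/(\epsilon n))=O(n^{-1/4})$ in expectation. The larger loss $\gamma\le1$ of the two outputs thus satisfies $\mathbb E\gamma^2\le\mathbb E\gamma=O(n^{-1/8})$. Lemma 9 now gives a linking isomorphic to $B$ whose expected $\mathsf{mse}$ is $O(1/r+n^{-1/8})=O(1/\log n)$. ∎
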